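# Optimal Repair of Almost Nested Subspaces for Heterogeneous Compressed Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated fine-tuning with low-rank clients relies on nested subspaces. Nesting is automatic when all ranks are cut from one singular value decomposition, but not when each rank is compressed separately. We ask how far $K$ subspaces must move to become exactly nested if every pair is nested up to an error $\varepsilon$. The best earlier bound we know is $O(K\varepsilon)$. We give an algorithm that keeps all ranks and moves each projector by at most $6\varepsilon\sqrt{\log_2K}$, in spectral and in Frobenius norm, and we prove that this order is optimal in both. On client activations, the cost is governed by data heterogeneity. If each client's normalized second moment is at most $\Gamma\ge4$ times that of the calibration data, the optimal worst-case error is $\Theta(\min\{1,\varepsilon\sqrt{\log\min(K,\Gamma)}\})$. Identically distributed clients can therefore be nested at cost $O(\varepsilon)$, however many ranks there are. Finally, a semidefinite program computes the optimal spectral distance $\delta$ of any given instance within a factor $1+O(\delta^2)$.

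## I. Introduction

Clients that cannot host a foundation model can train a low-rank copy of it. In FedSLM, proposed by Zhu et al. [1], compression group $i$ replaces a layer $W\in\mathbb R^{m\times n}$ by $U_i\Sigma_iV_i$. The rank-$r_i$ factors $U_i,V_i$ are frozen and the core $\Sigma_i$ is trained. The groups are compatible because the projectors $P_i$ onto their column spaces satisfy the *absorption identities*

$$P_iP_j=P_jP_i=P_i\qquad(i<j), \tag{1}$$

and likewise for row spaces [1, Proposition 1]. Under (1), one pair of factors serves every rank, and fusion across groups is an average of zero-padded cores.

The proof of (1) takes all factors from a single SVD. Practical compressors need not work this way. The language experiments of [1] use Dobi-SVD [2], whose incremental PCA is cut back to the target rank after every update. Each rank thus has its own computation, and nothing forces the results to be nested. The same is true when groups calibrate on their own data. This raises a question: *if the absorption identities hold approximately, are the compressed models close to a family for which they hold exactly?*

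Correcting the groups one at a time allows errors to accumulate. A theorem of Chao, Reichardt, Sutherland and Vidick on almost commuting projectors [3] limits the total to $8K\varepsilon$. One might instead hope for a bound independent of $K$, since every pair of groups is constrained. The truth lies strictly between the two.

Our method has two parts. First, a binary search through the given projectors produces an increasing sequence of positive semidefinite matrices close to them. Second, a rounding step turns any such sequence into nested projectors, with no loss depending on its length. We obtain three results.

- **Subspace repair.** The projectors can be nested by moving each one at most $6\varepsilon\sqrt{\log_2K}$. The ranks are unchanged, and no spectral gap or smallness assumption is needed (Theorem 1).
- **Activation error.** A search tree balanced by calibration data replaces $K$ by a heterogeneity ratio $\Gamma$ (Theorem 2).
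- **Optimality.** Both bounds are sharp up to constants, even for a server that knows all client data (Theorem 3). For each individual instance, a convex relaxation is tight to first order (Theorem 4).

## II. Background and Related Work

We group earlier work by what it assumes about the subspaces.

### A. Nesting by Construction

HeteroFL [4] and FjORD [5] slice nested submodels from one network. FlexRank [6] trains a nested low-rank decomposition. Szwagier and Pennec [7] observe that subspaces learned at different dimensions are generally not nested, and optimize over flags instead. These methods impose nesting while the models are built. Our input is a family that already exists.

### B. Perturbation of a Known Chain

The Davis–Kahan theorem [8] compares eigenspaces of nearby matrices when there is a spectral gap. The perturbation theory of nests, including Davidson's recent work [9], compares two chains that are both exact. Here the existence of a nearby exact chain is what has to be proved.

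### C. Rounding Approximate Relations

The closest result is [3, Theorem 3.2]: if $K$ projectors have commutators of spectral norm at most $\varepsilon\le1/(32K)$, they are within $8K\varepsilon$ of commuting projectors. If the inputs satisfy (1) up to $\varepsilon$, these commuting projectors are nested. The same paper shows that a linear loss can be necessary when there is no order structure. Chapman, Vidick and Yuen [10, Theorem A.1] give a normalized Hilbert–Schmidt version, also linear in $K$.

Choi [11] proves that approximate representations of any semilattice by $2\times2$ matrices are uniformly close to exact ones. Relation (1) is the case of a chain. De la Salle [12] rounds an almost projective measurement to a projective one, with error measured in a fixed state. Our rounding controls all cumulative sums of an ordered measurement in the semidefinite order.

### D. Sources of the Techniques

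Binary search is a classical tool in monotonicity testing [13], and weight-balanced search trees are also classical [14]. Our search estimate is in the spirit of the quantum union bound [15], [16]. The rounding uses the standard extension of positive subspaces of an indefinite form. The spectral lower bound adapts the lacunary pattern behind Foguel's power-bounded operator [17] to the hypercube, with the signs used by Huang [18].

## III. Proposed Method

All projectors are orthogonal, and $P^\perp=I-P$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\star$ for either. The semidefinite order is $\preceq$, and $A^\dagger$ is the pseudoinverse.

**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $P_i,\ r_i$ | Projector and rank of group $i$ |
| $\varepsilon_2,\ \varepsilon_F$ | Absorption defects |
| $M_i$ | Increasing relaxation of $P_i$ |
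| $E_i$ | Repaired projector |
| $C,\ \Gamma$ | Calibration matrix and heterogeneity ratio |

### A. Problem Formulation

Let $P_1,\dots,P_K$ be projectors on $\mathbb R^m$ of ranks $r_1\le\dots\le r_K$, with $K\ge2$.

**Definition 1 (Defect and repair).** For $i<j$, set

$$\varepsilon_\star(i,j)=\varepsilon_\star(j,i)=\|P_jP_i-P_i\|_\star=\|P_j^\perp P_i\|_\star .$$

The *absorption defect* is $\varepsilon_\star=\max_{i<j}\varepsilon_\star(i,j)$. A *chain* is a sequence of projectors $E_1\preceq\dots\preceq E_K$. It is a *repair* if $\operatorname{rank}E_i=r_i$ for all $i$.

The defect can be small even when each subspace is unstable. Suppose $P_i$ is a leading eigenprojector of a symmetric matrix $A_i$ with $\|A_i-A\|_2\le\gamma$, and the symmetric matrix $A$ has eigenvalues $\nu_1\ge\nu_2\ge\cdots$. Then [8] and Weyl's inequality give

$$\varepsilon_2(i,j)\le\frac{2\gamma}{\nu_{r_i}-\nu_{r_j+1}-2\gamma}$$

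whenever the denominator is positive. This uses the decay of the spectrum between two ranks. It needs no gap between consecutive eigenvalues.

**Definition 2 (Coverage).** Let $C\succeq0$ have trace one, and let $\Gamma\ge1$. A nonzero activation matrix $Y$ with $m$ rows is *$\Gamma$-covered* if $YY^\top\preceq\Gamma\,\|Y\|_F^2\,C$.

Clients whose normalized second moment equals $C$ have $\Gamma=1$. At the other extreme, $C=I/m$ covers every $Y$ with $\Gamma=m$.

> **Algorithm 1 (Search and round).**
> *Input:* the projectors, a splitting rule, and a threshold $\tau\in(0,1)$.
> 1. Grow a search tree using the splitting rule.
> 2. For each pivot $i$, form $M_i$ by (2).
> 3. Round the $M_i$ to a chain $\widetilde E_i$ satisfying (3).
> 4. Choose an ordered orthonormal basis in which the range of each $\widetilde E_i$ is spanned by an initial segment.
>
> *Output:* the projectors $E_i$ onto the first $r_i$ basis vectors, for $1\le i\le K$.

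### B. Search Tree

Each vertex carries an interval of group indices, possibly empty, and a matrix $G$. The root carries $\{1,\dots,K\}$ and $I$. *Splitting* a vertex at a *pivot* $j$ in its interval creates two children. The left child receives the indices below $j$ and the matrix $P_jG$. The right child receives the indices above $j$ and the matrix $P_j^\perp G$.

**Median rule.** Split every nonempty interval at a median. Each group becomes a pivot, and the set $\mathcal A(i)$ of pivots above $i$ has at most $\log_2K$ elements.

**Calibrated rule.** Define the mass of a vertex as $\mu(G)=\|GC^{1/2}\|_F$. One *round* at a nonempty leaf proceeds as follows. Find the first index $j$ in its interval with $\mu(P_jG)^2\ge\mu(G)^2/2$.

- If there is no such index, split at the last index.
- Otherwise split at $j$. If the left child is nonempty, split it at $j-1$.

Repeat rounds at the new nonempty leaves, and cut the tree off at a prescribed depth $H$.

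### C. Increasing Relaxation

Leaves and pivots alternate in the left-to-right order of the tree. For a pivot $i$, define

$$M_i=\sum_{\text{leaves }v\text{ to the left of }i}G_v^\top G_v . \tag{2}$$

A split preserves the sum of the matrices $G^\top G$. Hence the $M_i$ increase with $i$ and lie between $0$ and $I$, whatever the defect.

### D. Rounding

Thresholding the eigenvalues of each $M_i$ separately need not give a chain. We instead build the kernels of the new projectors from the last pivot to the first, adding one vector at a time. Lemma 2 in the appendix shows how to do this so that

$$(1-\tau)\widetilde E_i^\perp\preceq I-M_i,\qquad \operatorname{rank}\widetilde E_i=k_i, \tag{3}$$

where $k_i$ is the number of eigenvalues of $M_i$ that are at least $\tau$. Every step uses only matrix products, eigendecompositions and linear systems, and there are polynomially many of these.

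## IV. Theoretical Analysis

We bound the movement of the subspaces (Section IV-A), then the change in activations (Section IV-B), and then show optimality (Section IV-C). The proofs are in Appendix A.

### A. Subspace Repair

**Theorem 1 (Stability of absorption).** *With the median rule and $\tau=1/2$, Algorithm 1 returns a repair such that, for every $i$ and both $\star\in\{2,F\}$,*

$$\|E_i-P_i\|_\star\le6\Big(\sum_{j\in\mathcal A(i)}\varepsilon_\star(i,j)^2\Big)^{1/2}\le6\,\varepsilon_\star\sqrt{\log_2K}.$$

The spectral bound is informative for defects up to order $1/\sqrt{\log K}$, compared with order $1/K$ for [3]. Only $K\log_2K$ pairs need a small defect. The theorem transfers directly to trained models.

**Corollary 1 (Common factors).** *Let $W_i=U_i\Sigma_iV_i$, with factors of rank $r_i$. Suppose that the column spaces of the $U_i$ and the row spaces of the $V_i$ both have spectral defect at most $\varepsilon$. Then there are $U\in\mathbb R^{m\times r_K}$, $V\in\mathbb R^{r_K\times n}$ and cores $\Sigma_i'\in\mathbb R^{r_i\times r_i}$ such that $W_i'=U\operatorname{diag}(\Sigma_i',0)V$ satisfies*

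$$\|W_i'-W_i\|_\star\le12\,\varepsilon\sqrt{\log_2K}\,\|W_i\|_\star .$$

The server can then fuse the groups by averaging padded cores. The fused model changes by at most the corresponding average of these bounds.

### B. Activation Error and Heterogeneity

**Theorem 2 (Calibrated repair).** *For every $C$ and $\Gamma\ge1$ there is a repair such that, for every $i$ and every $\Gamma$-covered $Y$,*

$$\|(E_i-P_i)Y\|_F\le100\,\varepsilon_2\sqrt{1+\ln\Gamma}\;\|Y\|_F .$$

Outside trivial cases, the repair comes from Algorithm 1 with the calibrated rule. The bound depends on neither the number of groups nor the width.

For an application, consider a compressor that replaces $W$ by $P_iW$, as truncated SVD and the weight update of [2] do. The repaired layers $E_iW$ have nested column spaces and nested row spaces. Taking $Y=WX$, the theorem bounds the change in the layer's output on client inputs $X$.

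### C. Optimality

**Theorem 3 (Lower bounds).** *Let $L\ge1$ be an integer and $K=2^L$.*

*(a) For $0<\varepsilon\le L^{-1/2}$ there are $K$ projectors on $\mathbb R^{2K}$ with $\varepsilon_2\le\varepsilon$, and nonzero matrices $Y_i$, such that every chain, of any ranks, satisfies*

$$\frac1K\sum_i\frac{\|(E_i-P_i)Y_i\|_F^2}{\|Y_i\|_F^2}\ge\frac{\varepsilon^2L}{36}.$$

*In particular, $\max_i\|E_i-P_i\|_2\ge\varepsilon\sqrt L/6$.*

*(b) For $0<\varepsilon\le1$ there are $K$ projectors on $\mathbb R^{2K-2}$ with $\varepsilon_F\le\varepsilon$ such that every chain satisfies*

$$\frac1K\sum_i\|E_i-P_i\|_F^2\ge\frac{\varepsilon^2L}{36}.$$

In (a), all data are $2K$-covered by $C=I/(2K)$, and the chain may depend on the $Y_i$. For general $K\ge2$ and $\Gamma\ge4$, take $L=\lfloor\log_2\min(K,\Gamma/2)\rfloor$, use the defect $\min(\varepsilon,L^{-1/2})$, and repeat the last projector as needed. Together with Theorems 1 and 2, this shows that the best relative activation error, in the worst case over instances with $\varepsilon_2\le\varepsilon$, is

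$$\Theta\Big(\min\big\{1,\ \varepsilon\sqrt{\log\min(K,\Gamma)}\big\}\Big).$$

Retraining the cores cannot avoid the spectral lower bound. If $E_i$ is a repair and the columns of $W_i'$ lie in its range, then $\|P_i-W_i'\|_2\ge\|E_i^\perp P_i\|_2=\|E_i-P_i\|_2$.

**Remark 1 (No uniform stability).** With $\varepsilon=L^{-1/2}$, the defect tends to zero while the distance from every chain stays at least $1/6$. This remains true for oblique idempotents satisfying (1). In the terminology of [11], $(\ell^1(\mathbb N_{\min}),B(\ell^2))$ is therefore not an AMNM pair: approximately multiplicative maps need not be near multiplicative ones. So Choi's theorem for $2\times2$ matrices has no dimension-free extension, even for chains.

The best repair of a given instance solves a nonconvex problem over flags. It has a nearly exact convex relaxation.

**Theorem 4 (Instance-wise optimum).** *Let $\delta$ be the minimum of $\max_i\|E_i-P_i\|_2$ over all repairs. Let $\tau_*$ be the least $\tau$ for which symmetric matrices $M_i$ satisfy*

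$$0\preceq M_1\preceq\dots\preceq M_K\preceq I,\qquad P_i(I-M_i)P_i\preceq\tau I,\qquad P_i^\perp M_iP_i^\perp\preceq\tau I .$$

*Then $\tau_*\le\delta^2\le\tau_*/(1-\tau_*)$.*

Steps 3 and 4 of Algorithm 1, applied to a solution of this program, come arbitrarily close to the upper bound or do better.

## V. Conclusion and Future Work

Approximately nested compression groups can be nested exactly without extra rank. The optimal error grows as the square root of the logarithm of the number of groups. On activations, the heterogeneity ratio replaces the number of groups when it is smaller.

These results are theoretical. We have not measured the defects of released checkpoints, the constants are not optimized, and the improvement over a linear bound matters only when there are many groups. We leave open the propagation of the error through many layers, and the case in which (1) holds approximately only on the data.

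## Appendix A. Proofs and Supporting Lemmas

### A. Mathematical Preliminaries

We use two standard facts [19]. Any projectors $E,P$ satisfy $\|E-P\|_2=\max\{\|E^\perp P\|_2,\|P^\perp E\|_2\}\le1$. If their ranks are finite and equal, then

$$\|E-P\|_2=\|E^\perp P\|_2=\|P^\perp E\|_2,\qquad\|E-P\|_F^2=2\operatorname{tr}(E^\perp P). \tag{4}$$

### B. The Search Estimate

Fix any search tree and a group $i$, and write $P=P_i$. Follow the path from the root to the last vertex whose interval contains $i$. That vertex either has pivot $i$ or is a leaf. Let $j_1,\dots,j_h$ be the pivots passed before reaching it. Define

$$(T_t,\chi_t)=\begin{cases}(P_{j_t},\,0),&j_t>i,\\(P_{j_t}^\perp,\,1),&j_t<i,\end{cases}$$

and

$$G_0=I,\qquad G_t=T_tG_{t-1},\qquad R_t=T_t^\perp G_{t-1},\qquad \Delta_t=T_t^\perp(P-\chi_tI).$$

Thus $G_t$ is the matrix on the path at depth $t$, and $R_t$ is the matrix of its sibling. The matrix $\Delta_t$ equals $P_{j_t}^\perp P_i$ or $-(P_i^\perp P_{j_t})^\top$, so $\|\Delta_t\|_\star=\varepsilon_\star(i,j_t)$.

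For $0\le s\le h$, let $J_s$ be the following column of $h+1$ square blocks:

- block $t$ is zero for $t\le s$;
- block $t$ is $T_t^\perp T_{t-1}\cdots T_{s+1}$ for $s<t\le h$;
- block $h+1$ is $T_h\cdots T_{s+1}$.

Empty products equal $I$. Repeated use of Pythagoras' theorem shows that each $J_s$ is an isometry. In particular, $J_0$ has blocks $R_1,\dots,R_h,G_h$, so $\sum_tR_t^\top R_t\preceq I$.

Define the projector $F=\operatorname{diag}(\chi_1I,\dots,\chi_hI,P)$, and set

$$\widehat M=J_0^\top FJ_0=\sum_t\chi_tR_t^\top R_t+G_h^\top PG_h,\qquad D=J_0P-FJ_0 . \tag{5}$$

The leaves below a vertex with matrix $G$ contribute $G^\top G$ in total. Hence $\widehat M=M_i$ when $i$ is a pivot. Since $DP=F^\perp J_0P$ and $DP^\perp=-FJ_0P^\perp$,

$$P-\widehat M=J_0^\top D,\qquad P(I-\widehat M)P=PD^\top DP,\qquad P^\perp\widehat MP^\perp=P^\perp D^\top DP^\perp. \tag{6}$$

**Lemma 1 (Errors along a path).** *For both norms,*

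$$\|D\|_\star\le3\Big(\sum_{t=1}^h\|\Delta_t\|_\star^2\Big)^{1/2}. \tag{7}$$

*For every $Y$,*

$$\|DY\|_F\le2\varepsilon_2\Big(\sum_{t=1}^h\|G_{t-1}Y\|_F^2\Big)^{1/2}+\varepsilon_2\sum_{t=1}^h\|R_tY\|_F . \tag{8}$$

*Proof.* Put $Z_t=G_tP-PG_t$, so that $Z_0=0$. We have $T_tP-PT_t=\Delta_t^\top-\Delta_t$ and $\Delta_t^\top=\Delta_t^\top T_t^\perp$. Therefore

$$Z_t=T_tZ_{t-1}+\Delta_t^\top R_t-\Delta_tG_{t-1}.$$

For $t\le h$, block $t$ of $D$ is $R_tP-\chi_tR_t=T_t^\perp Z_{t-1}+\Delta_tG_{t-1}$. The last block is $Z_h$. Let $\iota_t$ embed $\mathbb R^m$ as block $t$. Unrolling the recursion gives

$$D=\sum_t\iota_t\Delta_tG_{t-1}-\sum_tJ_t\Delta_tG_{t-1}+\sum_tJ_t\Delta_t^\top R_t .$$

The terms of the first sum have orthogonal ranges. So do those of the second: for $s<t$ we have $J_t^\top J_s=T_t\cdots T_{s+1}$, and $\Delta_t^\top T_t=0$. Consequently

$$\|DY\|_F\le2\Big(\sum_t\|\Delta_tG_{t-1}Y\|_F^2\Big)^{1/2}+\Big\|\sum_tJ_t\Delta_t^\top R_tY\Big\|_F . \tag{9}$$

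The triangle inequality now gives (8).

The matrix $\sum_tJ_t\Delta_t^\top R_t$ is the product of the block row $[J_1\Delta_1^\top,\dots,J_h\Delta_h^\top]$ and the block column of the $R_t$, which is a contraction. Its $\star$-norm is therefore at most $(\sum_t\|\Delta_t\|_\star^2)^{1/2}$. Each $G_t$ is also a contraction. Taking $Y$ in (9) to be a unit vector proves (7) for the spectral norm, and taking $Y=I$ proves it for the Frobenius norm. ∎

### C. The Rounding Lemmas

**Lemma 2 (Rounding an increasing sequence).** *For any $0\preceq M_1\preceq\dots\preceq M_K\preceq I$ and $\tau\in(0,1)$, there is a chain satisfying (3).*

*Proof.* Say that a subspace $\mathcal B$ with projector $B$ *lies under* $A\succeq0$ if $cB\preceq A$ for some $c>1$. This forces $\mathcal B\subseteq\operatorname{range}A$. Given that inclusion, $cB\preceq A$ is equivalent to $\|(A^\dagger)^{1/2}B\|_2^2\le1/c$. So $\mathcal B$ lies under $A$ exactly when $\mathcal B\subseteq\operatorname{range}A$ and the form

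$$\beta(x,y)=x^\top(I-A^\dagger)y$$

is positive definite on $\mathcal B$.

Let $\mathcal S$ be spanned by the eigenvectors of $A$ with eigenvalues greater than one. Suppose $\mathcal B$ lies under $A$ and $\dim\mathcal B<\dim\mathcal S$. By a dimension count, some nonzero $v\in\mathcal S$ is $\beta$-orthogonal to $\mathcal B$. Since $\beta(v,v)>0$, we have $v\notin\mathcal B$, and $\beta$ is positive definite on $\mathcal B+\mathbb Rv$. Repeating this step extends $\mathcal B$ to a subspace of dimension $\dim\mathcal S$ that lies under $A$.

Now take $A_i=(I-M_i)/(1-\tau)$. It has exactly $m-k_i$ eigenvalues greater than one, and $k_i\le k_{i+1}$. A subspace that lies under $A_{i+1}$ also lies under $A_i\succeq A_{i+1}$. Starting from the zero subspace and working down from $i=K$, we obtain $\mathcal B_K\subseteq\dots\subseteq\mathcal B_1$, where $\mathcal B_i$ lies under $A_i$ and has dimension $m-k_i$. Let $\widetilde E_i$ project onto $\mathcal B_i^\perp$. ∎

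**Lemma 3 (Linear rounding error).** *In Lemma 2, suppose $\tau<1/2$ and $M_i$ has no eigenvalue in $[\tau,1-\tau]$. Then $\|\widetilde E_i-M_i\|_2\le3\tau$.*

*Proof.* Write $E=\widetilde E_i$ and $M=M_i$. By (3), $S=E+\tau E^\perp-M\succeq0$. Let $\Pi$ be the eigenprojector of $M$ for the eigenvalues above $1-\tau$. It has the same rank as $E$.

From $(1-\tau)\Pi\preceq M\preceq E+\tau E^\perp$ and (4), we get

$$\|\Pi^\perp E\|_2^2=\|E^\perp\Pi\|_2^2\le\frac{\tau}{1-\tau}.$$

Since $I-M\preceq\tau I+(1-\tau)\Pi^\perp$, it follows that $ESE=E(I-M)E\preceq2\tau I$. Also $E^\perp SE^\perp\preceq\tau I$. Writing $S=S^{1/2}(E+E^\perp)S^{1/2}$ gives

$$\|S\|_2\le\|ESE\|_2+\|E^\perp SE^\perp\|_2\le3\tau .$$

Hence $E-M=S-\tau E^\perp$ lies between $-\tau I$ and $3\tau I$. ∎

### D. Proofs for Subspace Repair

*Proof of Theorem 1.* Fix $i$. Under the median rule it is a pivot. By (7), it suffices to prove $\|E_i-P_i\|_\star\le2\|D\|_\star$. Equations (3) and (6) with $\tau=1/2$ give

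$$P_i\widetilde E_i^\perp P_i\preceq2P_iD^\top DP_i . \tag{10}$$

*Spectral norm.* We may assume $\|D\|_2<1/2$. By (6), the quadratic form of $M_i$ is below $1/2$ on unit vectors in the range of $P_i^\perp$. Thus $k_i\le r_i$, and so $E_i^\perp\preceq\widetilde E_i^\perp$. By (4) and (10), $\|E_i-P_i\|_2\le\sqrt2\,\|D\|_2$.

*Frobenius norm.* The eigenvectors of $M_i$ with eigenvalues at least $1/2$ span a space that meets the range of $P_i^\perp$ in dimension at least $(k_i-r_i)_+$. Therefore

$$(k_i-r_i)_+\le2\operatorname{tr}(P_i^\perp M_iP_i^\perp)=2\|DP_i^\perp\|_F^2 .$$

The ranges of $E_i$ and $\widetilde E_i$ are initial segments of one basis, so

$$\operatorname{tr}(E_i^\perp P_i)\le\operatorname{tr}(\widetilde E_i^\perp P_i)+(k_i-r_i)_+\le2\|DP_i\|_F^2+2\|DP_i^\perp\|_F^2=2\|D\|_F^2 .$$

Equation (4) finishes the proof. ∎

*Proof of Corollary 1.* Let $P_i$ and $Q_i$ be the left and right projectors, and let $E_i$ and $E_i'$ be their repairs from Theorem 1. Put $W_i'=E_iW_iE_i'$. The bases from Step 4 give the required factors $U$ and $V$. Since $W_i=P_iW_i=W_iQ_i$,

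$$W_i-W_i'=(P_i-E_i)W_i+E_iW_i(Q_i-E_i').$$

Apply the spectral bound of Theorem 1 to each term. ∎

### E. Proof of Theorem 2

Write $\varepsilon=\varepsilon_2$ and $\ell=1+\ln\Gamma$, and normalize $\|Y\|_F=1$. If $\varepsilon=0$, take $E_i=P_i$. If $\varepsilon\sqrt\ell\ge1/100$, any repair works. Otherwise run Algorithm 1 with the calibrated rule and

$$H=\Big\lceil\frac{\sqrt\ell}{2\varepsilon}\Big\rceil,\qquad\tau=\tfrac92\,\varepsilon\sqrt\ell<\tfrac12 .$$

*Decay of mass.* Consider a round that starts at a vertex with matrix $G$. If no index $j$ is found, the left child has mass below $\mu(G)/\sqrt2$ and the right child is empty. Otherwise the right child has mass at most $\mu(G)/\sqrt2$. The only other new leaf that can be nonempty has matrix

$$P_{j-1}P_jG=P_{j-1}G-P_{j-1}P_j^\perp G .$$

By minimality of $j$, its mass is at most $(2^{-1/2}+\varepsilon)\mu(G)\le\frac34\mu(G)$. A round uses at most two levels, masses never increase, and the root has mass one. So every nonempty vertex at depth $t$ has mass at most $(3/4)^{\lfloor t/2\rfloor}$.

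*Error along a path.* Fix a group $i$ and put $g_t=\|G_tY\|_F$ for $0\le t\le h$. Coverage gives

$$g_t\le\min\{1,\sqrt\Gamma\,(3/4)^{\lfloor t/2\rfloor}\}.$$

Let $t_0=2\lceil\ln\Gamma/(2\ln\frac43)\rceil\le2+4\ln\Gamma$. Then $g_{t_0+s}\le(3/4)^{\lfloor s/2\rfloor}$, and hence

$$\sum_tg_t^2\le t_0+\tfrac{32}7\le7\ell,\qquad\sum_tg_t\le t_0+8\le10\ell . \tag{11}$$

For $t\le t_0$, use Cauchy–Schwarz and $\sum_t\|R_tY\|_F^2\le1$. For $t>t_0$, use $\|R_tY\|_F\le g_{t-1}$. This gives $\sum_t\|R_tY\|_F\le\sqrt{t_0}+8\le10\sqrt\ell$. By (6) and (8),

$$\|(\widehat M-P_i)Y\|_F\le(2\sqrt7+10)\,\varepsilon\sqrt\ell\le16\,\varepsilon\sqrt\ell . \tag{12}$$

*Pivots.* A pivot $i$ has $h\le H-1$, so (7) gives $\|D\|_2^2\le9\varepsilon^2(H-1)<\tau$. By (6) and the Courant–Fischer theorem, $M_i$ has $r_i$ eigenvalues above $1-\tau$ and $m-r_i$ eigenvalues below $\tau$. Thus $E_i=\widetilde E_i$, and Lemma 3 yields

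$$\|E_i-M_i\|_2\le3\tau . \tag{13}$$

Together with (12), this proves the claim for pivots.

*Other groups.* Any other group $i$ lies in a leaf at depth $H$. Let $i^-$ and $i^+$ be the pivots next to that leaf. If $i^-$ is absent, set $M_{i^-}=E_{i^-}=0$. If $i^+$ is absent, set $M_{i^+}=E_{i^+}=I$. By (2) and (5),

$$M_{i^+}-M_{i^-}=G_H^\top G_H,\qquad\widehat M-M_{i^-}=G_H^\top P_iG_H .$$

Since $E_{i^-}\preceq E_i\preceq E_{i^+}$, (13) gives

$$\|(E_i-E_{i^-})Y\|_F\le\|(E_{i^+}-E_{i^-})Y\|_F\le6\tau+g_H .$$

It also gives $\|(E_{i^-}-\widehat M)Y\|_F\le3\tau+g_H$. The $g_t$ are nonincreasing, so (11) implies $g_H\le10\ell/H\le20\varepsilon\sqrt\ell$. Adding (12),

$$\|(E_i-P_i)Y\|_F\le9\tau+2g_H+16\,\varepsilon\sqrt\ell\le100\,\varepsilon\sqrt\ell .\qquad∎$$

### F. Proofs for Optimality

In the proof of Theorem 3, groups are indexed by $0,\dots,K-1$.

*Proof of Theorem 3(a).*

*The signed cube.* Write $b_0,\dots,b_{L-1}$ for the binary digits of $b$, with $b_0$ least significant. Whenever $b_k=0$, draw an edge in direction $k$ from $b$ to $a=b+2^k$, and set

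$$N_{ab}=(-1)^{b_0+\dots+b_{k-1}} .$$

All other entries of $N\in\mathbb R^{K\times K}$ are zero. There are $KL/2$ edges.

The matrix $N+N^\top$ is the sum of $L$ signed bit flips, which square to $I$ and anticommute. So $(N+N^\top)^2=LI$, as in [18]. Since $N$ raises the Hamming weight by one, the weight-preserving part of this identity reads $NN^\top+N^\top N=LI$. Hence $\|N\|_2\le\sqrt L$.

*The subspaces.* Give the edge $b\to a$ in direction $k$ the *switching time* $\sigma=2^k\lfloor a/2^k\rfloor$. Then $b<\sigma\le a$. Let $N^{(i)}$ keep the entries of $N$ whose switching time is at most $i$. Let $P_i$ project onto

$$\mathcal U_i=\big\{(x,y)\in\mathbb R^K\times\mathbb R^K:\ x_b=0\text{ for }b>i,\quad y_a=\varepsilon(N^{(i)}x)_a\text{ for }a\ge i\big\}.$$

This space has dimension $2i+1$.

*The defect.* Let $i<j$ and $(x,y)\in\mathcal U_i$. Replacing $y_a$ by $\varepsilon(N^{(j)}x)_a$ for all $a\ge j$ gives a vector of $\mathcal U_j$. The change is $\varepsilon N'x$, where $N'$ keeps the edges with

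$$b\le i<\sigma\le j\le a . \tag{14}$$

Suppose two such edges have directions $k<k'$. Let the first be $b\to a$, and let the second have switching time $\sigma'$. The integers $a$ and $b$ differ only in digit $k$, so $\lfloor a/2^{k'}\rfloor=\lfloor b/2^{k'}\rfloor$.

- If the edges share their tail, then $\sigma'=2^{k'}(\lfloor b/2^{k'}\rfloor+1)>a\ge j$.
- If they share their head, then $\sigma'=2^{k'}\lfloor a/2^{k'}\rfloor\le b\le i$.

Both cases contradict (14). Thus $N'$ has at most one nonzero entry in each row and column, and $\|N'\|_2\le1$. This proves $\|P_j^\perp P_i\|_2\le\varepsilon$.

*The data.* With $e_i$ the standard basis vectors of $\mathbb R^K$, put

$$s_i=(e_i,0),\qquad w_i=(\varepsilon N^\top e_i,-e_i),\qquad Y_i=[s_i,\,w_i].$$

Edges leaving $i$ switch after time $i$, so $s_i\in\mathcal U_i$. Edges entering $i$ switch by time $i$, so $w_i\perp\mathcal U_i$. Moreover $\|w_i\|^2\le1+\varepsilon^2L\le2$ and $\langle w_a,s_b\rangle=\varepsilon N_{ab}$.

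*The obstruction.* Let $(E_i)$ be any chain, and put

$$\alpha^2=\sum_i\|E_i^\perp s_i\|^2,\qquad\beta^2=\sum_i\|E_iw_i\|^2 .$$

Then $\alpha^2+\beta^2=\sum_i\|(E_i-P_i)Y_i\|_F^2$. On an edge $b\to a$ we have $E_aE_b=E_b$, and therefore

$$\varepsilon N_{ab}=\langle w_a,E_b^\perp s_b\rangle+\langle E_aw_a,E_bs_b\rangle .$$

Multiply by $N_{ab}$ and sum over the edges. For any vectors $u_a,v_b$,

$$\Big|\sum_{a,b}N_{ab}\langle u_a,v_b\rangle\Big|\le\|N\|_2\Big(\sum_a\|u_a\|^2\Big)^{1/2}\Big(\sum_b\|v_b\|^2\Big)^{1/2}.$$

It follows that

$$\frac{\varepsilon KL}2\le\sqrt{KL}\,(\sqrt2\,\alpha+\beta)\le\sqrt{3KL}\,\sqrt{\alpha^2+\beta^2}.$$

Hence $\alpha^2+\beta^2\ge\varepsilon^2KL/12$. Since $\|Y_i\|_F^2\le3$, the claim follows. ∎

*Proof of Theorem 3(b).* Put $\theta=4\varepsilon/5$. Take the orthogonal sum of one plane for each dyadic interval $\mathcal I\subseteq\{0,\dots,K-1\}$ of length at least two. There are $K-1$ such intervals. On the plane of $\mathcal I$, let $P_i$ be zero for $i<\min\mathcal I$ and the identity for $i>\max\mathcal I$. For $i\in\mathcal I$, let it project onto the line at angle $\theta i/|\mathcal I|$.

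For $i<j$, only intervals containing both indices contribute to $P_j^\perp P_i$. Their lengths are distinct powers of two greater than $j-i$. Thus

$$\|P_j^\perp P_i\|_F^2=\sum_{\mathcal I\ni i,j}\sin^2\frac{\theta(j-i)}{|\mathcal I|}\le\tfrac43\theta^2\le\varepsilon^2 .$$

Given a chain, let $B_{i,\mathcal I}$ be the diagonal block of $E_i-P_i$ on the plane of $\mathcal I$. Pair each $i$ in the first half of $\mathcal I$ with $j=i+|\mathcal I|/2$. The block of $E_j-E_i$ is positive semidefinite, whereas that of $P_j-P_i$ has the eigenvalue $-\sin(\theta/2)$. Hence

$$\|B_{i,\mathcal I}\|_2+\|B_{j,\mathcal I}\|_2\ge\sin(\theta/2)\ge\varepsilon/3 .$$

There are $KL/2$ pairs, and no block is used twice. Each pair contributes at least $\varepsilon^2/18$ to $\sum_i\|E_i-P_i\|_F^2$. ∎

*Proof of Remark 1.* The obstruction in (a) holds in any real or complex Hilbert space containing the construction. Extend the family to all indices by repeating its last member. It then satisfies (1) up to $L^{-1/2}$.

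Let $\Phi_i$ be bounded idempotents satisfying (1). The projectors $E_i$ onto their ranges form a chain. We have $E_i^\perp P_i=E_i^\perp(P_i-\Phi_i)$ and $P_i^\perp E_i=(\Phi_i-P_i)E_i$. Hence $\|\Phi_i-P_i\|_2\ge\|E_i-P_i\|_2$, which is at least $1/6$ for some $i$. ∎

*Proof of Theorem 4.* An optimal repair exists by compactness. It gives a feasible point $M_i=E_i$ with $\tau=\delta^2$, so $\tau_*\le\delta^2$. The choice $M_i=I/2$ shows that $\tau_*\le1/2$.

Take an optimal solution of the program and any $\tau\in(\tau_*,1)$, and apply Lemma 2 and Step 4. The constraint on $P_i^\perp M_iP_i^\perp$ gives $k_i\le r_i$. Therefore

$$P_iE_i^\perp P_i\preceq P_i\widetilde E_i^\perp P_i\preceq\frac{P_i(I-M_i)P_i}{1-\tau}\preceq\frac{\tau_*}{1-\tau}\,I .$$

By (4), $\delta^2\le\tau_*/(1-\tau)$. Let $\tau\downarrow\tau_*$. ∎
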